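# Separating Noise from Unmodeled Dynamics in Stable LTI Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the noise variance can be recovered from one record of $N$ samples of a stable linear time-invariant (LTI) system when nothing is assumed about the length or decay of its impulse response. The system starts at rest, and the output noise has independent samples with bounded fourth moment. For every input of bounded power we obtain a root-mean-square error $O(N^{-1/3})$, uniformly over systems of bounded gain. With Gaussian noise and the worst $\pm1$ input, this order is optimal. For almost every independent identically distributed (I.I.D) input with zero mean, unit variance and finite fourth moment, and Gaussian noise of variance at most $\sigma_0^2$, the minimax mean-square error is asymptotic to $\sigma_0^4\log N/N$. With $q$ bounded inputs, Gaussian noise and an $l_2$ bound on the system, the worst-case rate is $N^{-1/(q+2)}$ up to a logarithmic factor.

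## 1 Introduction

The residual of a low-order model contains both noise and unmodeled dynamics, and a bound on the quality of the model has to tell them apart. Beheshti and Dahleh [3] do this for impulse responses of arbitrary length by subtracting the noise contribution from the output error. This requires the noise variance. When it is unknown, they propose to read it from the residual of the largest model, but that residual contains unmodeled dynamics too.

Can the two be separated at all in this setting? There are $N$ samples and $N$ unknown taps, so any output can be fitted exactly if the first input sample is nonzero. A bound on the gain does not obviously help, since a long impulse response with small taps can produce an output which looks like noise.

Existing methods use more information. Conventional residual estimates need a model with negligible bias [13]. Stochastic embedding estimates the variance together with a parametric distribution for the unmodeled part [9]. In high-dimensional regression, the estimates of [6], [10], [15] are consistent without sparsity, but they rely on independent random regressors, and their error is averaged over those regressors. For fixed regressors and unrestricted coefficients, Azriel [1] shows that no consistent estimate exists. Bounds on the coefficients and the regressors do not remove this obstacle (Section 3.1).

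We show that starting from rest removes it, for every input of bounded power. The estimate we use is the ridge regression variance estimate of Liu, Zheng and Feng [12]. Our contributions are a guarantee which holds for all such inputs, an input which proves the guarantee sharp, and the exact asymptotic error for I.I.D inputs. To our knowledge these results are new. We also quantify the cost of discarding the transient and of adding inputs, and we apply the results to the procedure of [3].

## 2 Problem Statement

A causal single-input/single-output system, initially at rest, produces

$$y_n=\sum_{t=0}^{n}h_tu_{n-t}+w_n,\qquad 0\le n<N. \tag{1}$$

We write this as $Y=Uh+w$, where $U$ is the $N\times N$ lower triangular Toeplitz matrix of the input and acts on the first $N$ taps. The input is a known real sequence with

$$\sum_{t<n}u_t^2\le Pn,\qquad 1\le n\le N. \tag{2}$$

The $w_n$ are independent, with zero mean, unknown variance $\sigma^2$, and $Ew_n^4\le\mu^2$. The gain $\|h\|_{H_\infty}$ is the supremum of $|\sum h_tz^t|$ on the unit disc, so $\|h\|_2\le\|h\|_{H_\infty}$.

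For Gaussian noise and fixed $K,\sigma_0>0$, define

$$R_N(u)=\inf_{\hat\sigma^2}\ \sup_{\|h\|_{H_\infty}\le K,\ 0<\sigma\le\sigma_0}E(\hat\sigma^2-\sigma^2)^2, \tag{3}$$

where the infimum is over all estimates. Let $\bar R_N(u)\ge R_N(u)$ be the same quantity over the ball $\|h\|_2\le K$. Expectations in (3) are over the noise only. The guarantee therefore applies to the input actually used, even if that input was drawn at random.

**Noise Level Evaluation** Our main results are

$$\sup_{|u_n|\le1}R_N(u)\asymp N^{-2/3},\qquad R_N(u)\sim\sigma_0^4\,\frac{\log N}{N}\quad\text{for almost every I.I.D input,}$$

with the moment conditions of Section 6 in the second statement. Both also hold for $\bar R_N$. Below, $c$ and $C$ denote positive constants independent of $N$, and $\|\cdot\|_F$ is the Frobenius norm.

## 3 Noise Variance Error

The two lemmas of this section are routine. They hold for any real matrix $U$ with at least as many columns as rows. Let $s_1\le s_2\le\cdots$ be its singular values, one for each row, and let $v_j$ be corresponding orthonormal right singular vectors. For $\lambda>0$ put

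$$A=\lambda(\lambda I+UU^T)^{-1},\qquad \nu(\lambda)=\operatorname{tr}A=\sum_j\frac{\lambda}{\lambda+s_j^2},\qquad \hat\sigma^2_\lambda=\frac{Y^TAY}{\nu(\lambda)}. \tag{4}$$

The number $\nu$ is a soft count of the output directions which a system of moderate norm can hardly reach. The error has three parts:

$$\nu\,(\hat\sigma_\lambda^2-\sigma^2)=\underbrace{h^TU^TAUh}_{\text{dynamics}}+\underbrace{w^TAw-\sigma^2\nu}_{\text{noise}}+\underbrace{2w^TAUh}_{\text{cross term}}. \tag{5}$$

**Lemma 1** *We have*

$$\big(E(\hat\sigma_\lambda^2-\sigma^2)^2\big)^{1/2}\le\frac{2\lambda\|h\|_2^2+\sigma^2}{\nu}+\mu\sqrt{\frac2\nu}. \tag{6}$$

*For Gaussian noise, $\mu$ can be replaced by $\sigma^2$.*

*Proof.* Since $U^TAU\preceq\lambda I$, the first term of (5) is a number $b\in[0,\lambda\|h\|_2^2]$. The second has zero mean and variance

$$\sum_nA_{nn}^2(Ew_n^4-\sigma^4)+2\sigma^4\sum_{n\ne t}A_{nt}^2\le2\mu^2\operatorname{tr}A^2\le2\mu^2\nu.$$

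In the Gaussian case this variance equals $2\sigma^4\operatorname{tr}A^2$. Since $A^2\preceq A$, the third term has root-mean-square value at most $2\sigma\sqrt b\le b+\sigma^2$. Add the three bounds. ∎

### 3.1 Dynamics Which Imitate Noise

We use Le Cam's testing bound and Pinsker's inequality [14] in the following forms.

First, suppose $h$ is drawn from a distribution on the allowed ball and $\sigma^2=\sigma_0^2-\delta$. If the resulting law of $Y$ is within total variation distance $1/2$ of $\mathcal N(0,\sigma_0^2I)$, then the minimax risk is at least $\delta^2/16$.

Second, if $0\preceq X\preceq I/2$, then

$$d_{TV}\big(\mathcal N(0,\sigma_0^2(I-X)),\ \mathcal N(0,\sigma_0^2I)\big)\le\tfrac12\|X\|_F. \tag{7}$$

Indeed, each eigenvalue $x$ of $X$ contributes $\frac12(-x-\log(1-x))\le x^2/2$ to the Kullback–Leibler divergence.

The next lemma trades noise variance for the variance of a random signal, as in [1].

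**Lemma 2** *For every $\lambda>0$, the minimax risk over $\|h\|_2\le K$ is at least $\delta^2/16$, where*

$$\delta=\tfrac13\min\{\sigma_0^2,\ \sigma_0^2/\sqrt\nu,\ K^2\lambda/\nu\}.$$

*Proof.* Take $\sigma^2=\sigma_0^2-\delta$, and let $h$ be centered Gaussian with covariance $\delta\sum_jv_jv_j^T/(\lambda+s_j^2)$. Then $Y$ has covariance $\sigma_0^2I-\delta A$, and the distance in (7) is at most $1/6$. Also $E\|h\|_2^2=\delta\nu/\lambda\le K^2/3$. Conditioning on $\|h\|_2\le K$ therefore moves the law of $Y$ by at most $1/3$. ∎

For example, if $U$ were a $\pm1$ Hadamard matrix, then $\nu(1)<1$ and the risk would not tend to zero. We now show that the matrix in (1) never behaves this way.

## 4 Bounds on The Noise Variance Error

For a complex $N\times N$ matrix $X$ let

$$F(\lambda;X)=\frac1N\log\det(\lambda I+XX^*),$$

and write $F(\lambda)=F(\lambda;U)$. We bound the error in three steps.

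### 4.1 Step One: Damping The Input

For $0<r<1$, let $U_r$ be the matrix of the input $r^nu_n$. Its $(n,t)$ entry is $r^{n-t}U_{nt}$. By the Cauchy–Binet formula,

$$\det(\lambda I+UU^T)=\sum_{k=0}^N\lambda^k\sum_{|S|=|T|=N-k}(\det U_{ST})^2,$$

where $S,T\subseteq\{0,\dots,N-1\}$ select rows and columns. Passing to $U_r$ multiplies $\det U_{ST}$ by $r^d$, where

$$d=\sum_{n\in S}n-\sum_{t\in T}t=\sum_{t\notin T}t-\sum_{n\notin S}n\le kN.$$

Comparing the two expansions term by term gives

$$F(\lambda r^{2N})\le F(\lambda;U_r). \tag{8}$$

### 4.2 Step Two: Counting The Noise Directions

Fix $\lambda$ and write $\nu=\nu(\lambda)$. As a function of $\log\lambda$, $F$ is convex with derivative $\nu/N$. The inequality of arithmetic and geometric means, applied to the numbers $\lambda/(\lambda+s_j^2)$, gives $F(\lambda)\ge\log(N\lambda/\nu)$. Hence

$$F(\lambda r^{2N})\ge\log(N\lambda/\nu)+\nu\log r^2.$$

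The same inequality of means, followed by summation by parts with (2), gives

$$F(\lambda;U_r)\le\log\Big(\lambda+\frac{\|U_r\|_F^2}{N}\Big)\le\log\Big(\lambda+\sum_{n<N}u_n^2r^{2n}\Big)\le\log\Big(\lambda+\frac P{1-r^2}\Big).$$

Insert both bounds in (8) and choose $r^2=\nu/(\nu+1)$, so that $r^{-2\nu}\le e$. We obtain

$$N\lambda\le e\,\nu\,(\lambda+P+P\nu). \tag{9}$$

For $\lambda=Px^2/N$ with $1\le x\le N$, this implies $x^2\le e\nu(2x+\nu)$. Since $15e/49<1$,

$$\nu(Px^2/N)\ge x/7,\qquad 1\le x\le N. \tag{10}$$

### 4.3 Step Three: A Bound for Every Input

Take $x=N^{2/3}$ in (10) and substitute in (6). Using $\sigma^2\le\mu$ and $7+\sqrt{14}<14$, we have proved the following.

**Theorem 1** *Let $\lambda=PN^{1/3}$. For every $N$, every input satisfying (2), and every $h\in l_2$,*

$$\big(E(\hat\sigma_\lambda^2-\sigma^2)^2\big)^{1/2}\le14\,\big(P\|h\|_2^2+\mu\big)\,N^{-1/3}.$$

The estimate uses no knowledge of the gain, the order or the noise level. The input need not be persistently exciting.

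## 5 Worst-Case Input

Theorem 1 is sharp even over the smaller $H_\infty$ ball. We use the theorem of Balister, Bollobás, Morris, Sahasrabudhe and Tiba [2]. It provides absolute constants $0<a_0\le1\le a_1$ and, for every $k\ge3$, a polynomial $p_k$ of degree $k-1$ with coefficients $\pm1$ such that

$$a_0\sqrt k\le|p_k(z)|\le a_1\sqrt k,\qquad |z|=1. \tag{11}$$

**Lemma 3** *Let $\frac12N^{2/3}\le k\le2N^{2/3}$. Let $p$ be a real polynomial of degree less than $k$ with $|p|\ge a\sqrt k$ on the unit circle. Suppose the first $N$ input samples are the Taylor coefficients of $p(z)/(1-z^k)$. Then*

$$R_N(u)\ge c\,\min(K^2,\sigma_0^2)^2\,N^{-2/3}, \tag{12}$$

*where $c$ depends only on $a$.*

*Proof.* A Gaussian choice of $h$ would lose a logarithm in the gain, so we use random signs.

*A white sequence with bounded gain.* Take a smooth real function $\chi$, supported in $[1/2,2]$, with $\sum_{l\in\mathbb Z}\chi(x/2^l)^2=1$ for $x>0$. For each $L=1,2,4,\dots$ below $2N$, and each $0\le j<2L$, define

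$$\phi_{L,j}(n)=\frac1{\sqrt{2L}}\,\chi\Big(\frac{n+1}L\Big)\Big(\cos\frac{\pi jn}L+\sin\frac{\pi jn}L\Big),\qquad n\ge0.$$

There are fewer than $8N$ such sequences. The window is shorter than $2L$, so orthogonality of the trigonometric factors shows that $\sum_j\phi_{L,j}\phi_{L,j}^T$ is diagonal with entries $\chi((n+1)/L)^2$. Let $\Phi$ be the matrix whose columns are the first $N$ entries of these sequences. Then $\Phi\Phi^T=I$.

Two summations by parts bound the Fourier transform of the window by $CL(1+L|\theta|)^{-2}$ for $|\theta|\le\pi$. The transform $\hat\phi_{L,j}$ combines two shifts of it, by $\pm\pi j/L$. Thus $\sum_j|\hat\phi_{L,j}(\theta)|\le C\sqrt L$. Summing over $L$, we see that for any signs $\varepsilon_{L,j}$ the polynomial $V(z)$ with coefficient sequence $\sum\varepsilon_{L,j}\phi_{L,j}$ has gain at most $C\sqrt N$. We take the signs independent and uniform.

*The random system.* Factor $p=\psi\tilde p$. Here $\psi$ is a real Blaschke product of degree less than $k$, and $\tilde p$ is a polynomial with no zero in the closed disc and $|\tilde p|=|p|$ on the circle. Put

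$$\delta=\eta\min(K^2,\sigma_0^2)N^{-1/3},\qquad \sigma^2=\sigma_0^2-\delta,\qquad \sum_th_tz^t=\sqrt\delta\,\frac{(1-z^k)V(z)}{\tilde p(z)}.$$

The gain is at most $2C\sqrt{\delta N}/(a\sqrt k)$. This is at most $K$ if $\eta=\eta(a)$ is small.

*The law of the output.* Let $B$ be the $N\times N$ lower triangular Toeplitz matrix of $\psi$, and let $\Psi=B\Phi$. The matrix $I-\Psi\Psi^T=I-BB^T$ is the compression to the first $N$ coordinates of the projection onto $H_2\ominus\psi H_2$. It therefore lies between $0$ and $I$ and has rank less than $k$. In distribution,

$$Y=\Psi(\sqrt\delta\,\varepsilon+\sigma\xi)+\sigma(I-\Psi\Psi^T)^{1/2}\xi',$$

where $\xi$ and $\xi'$ are independent standard Gaussian vectors.

Let $\beta=\delta/\sigma_0^2\le\eta N^{-1/3}$. By a Gaussian integral, the $\chi^2$ divergence of one coordinate of $\sqrt\delta\varepsilon+\sigma\xi$ from $\mathcal N(0,\sigma_0^2)$ is

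$$(1-\beta^2)^{-1/2}\,e^{-\beta^2/(1-\beta^2)}\cosh\frac{\beta}{1-\beta^2}-1=O(\beta^4).$$

This bounds the Kullback–Leibler divergence, which adds over coordinates. Replacing $\sqrt\delta\varepsilon+\sigma\xi$ by $\sigma_0\xi$ thus moves the law of $Y$ by at most $C\sqrt N\beta^2\le C\eta^2$ in total variation.

After the replacement, $Y$ is Gaussian with covariance $\sigma_0^2I-\delta(I-BB^T)$. By (7), its distance from $\mathcal N(0,\sigma_0^2I)$ is at most $\beta\sqrt k/2\le\eta$. For small $\eta$ the total is below $1/2$, and the testing bound gives (12). ∎

**Theorem 2** *The bound (12) holds, with an absolute constant $c$,*

*(a) for every $N\ge3$, with a $\pm1$ input of period $\lceil N^{2/3}\rceil$;*

*(b) for infinitely many $N$, with one fixed quasi-stationary $\pm1$ input whose spectral density lies between two positive constants.*

*Proof.* Part (a) follows from (11) and Lemma 3.

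For (b), choose $l_1<l_2<\cdots$ such that $|p_{l_j}|^2/l_j$ converges weak-star in $L_\infty$. The limit $S$ satisfies $a_0^2\le S\le a_1^2$. Set $N_0=0$, and suppose that the first $N_{j-1}$ samples have been fixed.

The polynomial $p_{l_j}(z)p_d(z^{l_j})$ has $k_j=l_jd$ coefficients, all $\pm1$, and modulus at least $a_0^2\sqrt{k_j}$ on the circle. Choose $d$ so large that $4N_{j-1}\le a_0^2\sqrt{k_j}$ and $k_j\ge jl_{j+1}$. Overwrite its first $N_{j-1}$ coefficients with the samples already fixed. The modulus remains at least $a_0^2\sqrt{k_j}/2$. Repeat these $k_j$ coefficients periodically up to length $N_j=\lceil k_j^{3/2}\rceil$. Lemma 3 then applies at every $N_j$.

It remains to check quasi-stationarity. Let $N_{j-1}<n\le N_j$. On $[N_{j-1},n)$ the input agrees with a string of blocks $\pm p_{l_j}$, except in at most $N_{j-1}n/k_j\le n/\sqrt{k_j}$ places. For a fixed lag $\tau$ it follows that

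$$\sum_{N_{j-1}\le t<n}u_tu_{t-\tau}=(n-N_{j-1})\,c_j(\tau)+O\big(n/l_j+l_j+n/\sqrt{k_j}\big),$$

where $c_j(\tau)$ is the Fourier coefficient of $|p_{l_j}|^2/l_j$. The error is $o(n)$, and $N_{j-1}=o(N_j)$. The sample autocorrelation therefore converges to the Fourier coefficient of $S$ along $n=N_j$, and then, by the same formula, along all $n$. ∎

## 6 Independent Identically Distributed Input

Let the $u_n$ be I.I.D with zero mean, unit variance and finite fourth moment, and independent of the noise. Bernoulli and Gaussian inputs are examples. We first find the size of $\nu$. The logarithm below also appears in the singular value law of triangular matrices with independent entries [7]. The comparison with modified circulant matrices is a known device of numerical linear algebra [5].

**Lemma 4** *Almost surely, for every $a>0$,* $\ \nu(N^{1-a})\sim N/(a\log N)$.

*Proof.* By the law of large numbers, (2) holds almost surely with a $P$ independent of $N$. Put

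$$u(z)=\sum_{n<N}u_nz^n,\qquad J(\rho,r)=\frac1{2\pi}\int_0^{2\pi}\log\big(\rho+|u(re^{i\theta})|^2\big)\,d\theta.$$

*Comparison of $F$ with $J$.* We use two matrix inequalities [4].

- By Mirsky's inequality, the Euclidean distance between the ordered singular values of $X$ and $X'$ is at most $\|X-X'\|_F$. Since $\log(\lambda+s^2)$ is $\lambda^{-1/2}$-Lipschitz in $s$, we get $|F(\lambda;X)-F(\lambda;X')|\le\|X-X'\|_F/\sqrt{N\lambda}$.
- By Weyl's majorant theorem, $F(\lambda;X)$ is at least the average of $\log(\lambda+|\zeta|^2)$ over the eigenvalues $\zeta$ of $X$. Equality holds for normal $X$.

Let $Z_\alpha$ be the lower shift matrix with $\alpha$ added in the upper right corner. Its eigenvalues are the $N$th roots of $\alpha$. We have $u(Z_\alpha)=U+\alpha U'$, where $U'$ is strictly upper triangular and contains each $u_n$ exactly $n$ times. Thus $\|U'\|_F^2\le PN^2$. Averaging over $|\alpha|=r^N$ gives

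$$F(\lambda)\ge J(\lambda,r)-r^N\sqrt{PN/\lambda}. \tag{13}$$

For $|\alpha|=1$, the matrix $u(rZ_\alpha)$ is normal. Its squared Frobenius distance from $U_r$ is $\sum nu_n^2r^{2n}\le P/(1-r)^2$, because $nr^n\le1/(1-r)$. Averaging over $\alpha$ and using (8) gives

$$F(\lambda)\le J(\rho,r)+\frac1{1-r}\sqrt{\frac P{N\rho}}\qquad\text{whenever }\rho\ge\lambda r^{-2N}. \tag{14}$$

*The limit of $J$.* Let $r^{2N}=N^{-b}$ with $b>0$ fixed, and put $W=\sum_{n<N}r^{2n}\sim N/(b\log N)$. Let $\rho=\rho_N$ be deterministic, at least a fixed negative power of $N$, and $o(W)$. We claim that along $N_j=\lfloor e^{\sqrt j}\rfloor$,

$$J(\rho,r)-\log W\to-\gamma\quad\text{almost surely}, \tag{15}$$

where $\gamma$ is Euler's constant.

Put $X=u(re^{i\theta})/\sqrt W$. For $\theta\ne0,\pi$, Lyapunov's theorem shows that $X$ tends in law to a standard complex Gaussian variable $X_0$, for which $E\log|X_0|^2=-\gamma$. For every $\theta$, either $\operatorname{Re}X$ or $\operatorname{Im}X$ has variance at least $1/2$. The Berry–Esseen theorem then gives

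$$\operatorname{Prob}(|X|\le t)\le C(t+W^{-1/2}). \tag{16}$$

Together with $E|X|^2=1$, this bounds the second moment of $\log(\rho/W+|X|^2)$ by $C+CW^{-1/2}\log^2N$, uniformly in $\theta$. Uniform integrability and dominated convergence give $EJ-\log W\to-\gamma$.

Suppose first that $\rho\ge N^{3/4}$. Bessel's inequality, applied to $2u/(\rho+|u|^2)$ on the circle of radius $r$, gives $\sum_n(\partial J/\partial u_n)^2\le1/\rho$. Also $|\partial^2J/\partial u_n^2|\le2/\rho$. Let $\Delta_n$ be the change in $u_n$ when it is resampled. The Efron–Stein inequality and Taylor's formula give

$$\operatorname{var}J\le C\Big(\frac{E\max_n\Delta_n^2}\rho+\frac{\sum_nE\Delta_n^4}{\rho^2}\Big)\le C\Big(\frac{\sqrt N}\rho+\frac N{\rho^2}\Big)\le CN^{-1/4}.$$

Suppose next that $\rho<N^{3/4}$. The integrand of $J(N^{3/4},r)-J(\rho,r)$ is nonnegative. It is at most $N^{-1/8}$ where $|u|^2\ge N^{7/8}$, and it is $O(\log N)$ elsewhere. By (16), the difference has expectation $O(N^{-1/20})$.

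Every negative power of $N_j$ is summable, so the Borel–Cantelli lemma proves (15).

*Differentiation.* Take $\lambda=N^{1-a}$. Use (13) with $b>a$, and use (14) with $b<a$ and $\rho=N/(\log N)^{3/2}$. Both error terms tend to zero. Letting $b\to a$ through rational values, we obtain almost surely along $N_j$, for all rational $a>0$,

$$F(N^{1-a})-\log\frac N{\log N}\to-\log a-\gamma.$$

The left side is convex in $a$, with derivative $-\nu(N^{1-a})\log N/N$. The limit is differentiable, so the derivatives converge to $-1/a$ at every $a>0$.

Finally, $\nu$ increases with $\lambda$. It also increases with $N$ by eigenvalue interlacing, since $UU^T$ at length $N$ is a principal submatrix of $UU^T$ at length $N+1$. As $N_{j+1}/N_j\to1$, the limit holds along all $N$. ∎

**Theorem 3** *For almost every input as above, and all $K,\sigma_0>0$,*

$$R_N(u)\sim\bar R_N(u)\sim\sigma_0^4\,\frac{\log N}N.$$

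*The estimate (4) with $\lambda=\sqrt N/\log N$ attains this value asymptotically.*

*Proof.* For this $\lambda$, Lemma 4 and monotonicity give $\nu\sim2N/\log N$. The Gaussian form of (6) then gives the upper bound.

For the lower bound, fix $0<\epsilon<1/4$. Put $t=N^{1/2+\epsilon}$ and $\delta=\log N/\sqrt N$. The number $k$ of singular values with $s_j^2\le t$ satisfies

$$k\le(1+N^{-\epsilon})\,\nu(N^{1/2+2\epsilon})\sim\frac{2N}{(1-4\epsilon)\log N}.$$

Draw $\sigma^2$ from the cosine-squared density on $[\sigma_0^2-\delta,\sigma_0^2]$, whose Fisher information is $4\pi^2/\delta^2$. Given $\sigma^2$, draw $h\in\mathbb R^N$ centered Gaussian with covariance

$$(\sigma_0^2-\sigma^2)\sum_{s_j^2>t}s_j^{-2}v_jv_j^T.$$

Given $\sigma^2$, the coordinates of $Y$ in the left singular basis are independent centered Gaussians. Exactly $k$ of them have variance $\sigma^2$, and the others have variance $\sigma_0^2$. The van Trees inequality [8] bounds the Bayes risk below by the reciprocal of the sum of the mean Fisher information of the data and that of the prior. The Bayes risk is therefore at least

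$$\Big(\frac k{2(\sigma_0^2-\delta)^2}+\frac{4\pi^2}{\delta^2}\Big)^{-1}\ge(1-4\epsilon-o(1))\,\sigma_0^4\frac{\log N}N.$$

At each frequency, the transfer function is Gaussian with second moment at most $N\delta/t=N^{-\epsilon}\log N$. By Bernstein's inequality for polynomials, the gain is at most twice the maximum over $7N$ equally spaced frequencies. A union bound gives $\operatorname{Prob}(\|h\|_{H_\infty}>K)=o(1/N)$. Estimates may be restricted to $[0,\sigma_0^2]$, so this event contributes $o(1/N)$ to the Bayes risk. Let $\epsilon\to0$. ∎

**Rate of Convergence** If the system were known, the optimal mean-square error would be asymptotic to $2\sigma_0^4/N$. With an unknown system and an I.I.D input, the record is worth asymptotically $2N/\log N$ samples of pure noise, whatever the value of $K$. With the worst input it is worth on the order of $N^{2/3}$ such samples.

## 7 Transients and Multiple Inputs

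In this section the noise is Gaussian, every input is bounded by one, and the risk is taken over the $l_2$ ball. Let $Z$ be the lower shift matrix.

For the periodic input generated by $p_k$, we have $U=p_k(Z)(I-Z^k)^{-1}$. If the first $k$ entries of $x$ vanish, then $p_k(Z)^Tx$ lists all the coefficients of $x(z)p_k(1/z)$. Hence (11) and $\|I-Z^k\|\le2$ give

$$\|U^Tx\|^2\ge\tfrac14a_0^2\,k\,\|x\|^2\qquad\text{if }x_0=\dots=x_{k-1}=0. \tag{17}$$

**Theorem 4** *Let $N\ge3$, and suppose the first $D<N$ output samples are discarded. The largest minimax risk over all inputs is then of order $N^{-2/3}+(D/N)^2$, with constants depending only on $K$ and $\sigma_0$.*

*Proof.* Put $x=\max(N^{2/3},14D)$. If $x>N$, the trivial upper bound $\sigma_0^4$ suffices. Otherwise, interlacing shows that deleting $D$ rows lowers $\nu$ by at most $D$. By (10), the remaining matrix has $\nu(x^2/N)\ge x/14$. Then (6) is $O(x/N)$.

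If $D<N^{2/3}$, the lower bound follows from Theorem 2(a). Otherwise take the period $k=D$. By (17), the remaining matrix has $\nu(N/D)\le C(N/D)^2$. Apply Lemma 2. ∎

Now let $q$ inputs drive one output. Then $U=[U_1\ \cdots\ U_q]$, and $h$ stacks the $q$ impulse responses.

**Theorem 5** *For fixed $q,K,\sigma_0$ and all large $N$,*

$$c\,N^{-2/(q+2)}\le\sup_u\bar R_N(u)\le C\Big(\frac{\log^qN}N\Big)^{2/(q+2)}.$$

*Proof.* For the lower bound, put $\tau=N^{1/(q+2)}$, $k_l=\lceil\tau^{l+1}\rceil$ for $1\le l\le q$, and $k_{q+1}=N$. Let input $l$ be periodic and generated by $p_{k_l}$. Since $UU^T\succeq U_lU_l^T$, (17) gives $s_j^2\ge a_0^2k_l/4$ for $j>k_l$. Therefore

$$\nu(\tau)\le k_1+C\tau\sum_{l=1}^q\frac{k_{l+1}}{k_l}\le C\tau^2,$$

and Lemma 2 gives a risk of at least $c\tau^{-2}$.

For the upper bound we use displacement structure [11]. Regard $u_n$ as a row of length $q$, and put $g_0=(\sqrt\lambda,u_0)$ and $g_n=(0,u_n)$ for $n\ge1$. Let $\Gamma_0$ have rows $g_0,\dots,g_{N-2}$, and let $\Gamma_1$ have rows $g_1,\dots,g_{N-1}$. Let $M_+=\lambda I+UU^T$, and let $M$ be its leading block of size $N-1$. Then

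$$M=\Gamma_0\Gamma_0^T+ZMZ^T,\qquad M_+=\begin{bmatrix}\|g_0\|^2&g_0\Gamma_1^T\\ \Gamma_1g_0^T&\Gamma_1\Gamma_1^T+M\end{bmatrix}.$$

The first identity shows that $M^{-1/2}\Gamma_0$ and $M^{-1/2}ZM^{1/2}$ are contractions. Hence

$$\Gamma_0^TM^{-1}\Gamma_0\preceq I,\qquad \Omega:=M^{-1}-Z^TM^{-1}Z\succeq0.$$

In particular, the diagonal of $M^{-1}$ is nonincreasing. The same argument applies to $M_+^{-1}$, whose last diagonal entry is $\det M/\det M_+$. With $T=\operatorname{tr}M_+^{-1}=\nu/\lambda$, we get

$$T\ge N\,\frac{\det M}{\det M_+},\qquad \sum_{n=0}^{N-2}(n+1)\Omega_{nn}=\operatorname{tr}M^{-1}\le T.$$

Let the $q$ columns of $Q$ be an orthonormal basis of the orthogonal complement of $g_0$. A Schur complement in $M_+$ gives

$$\frac{\det M_+}{\det M}=\|g_0\|^2\det(I_q+X),\qquad X=Q^T\Gamma_1^TM^{-1}\Gamma_1Q.$$

Since $Z\Gamma_1Q=\Gamma_0Q$, substituting $M^{-1}=Z^TM^{-1}Z+\Omega$ yields

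$$\operatorname{tr}X\le q+\Big(\sum_n\|g_{n+1}\|\sqrt{\Omega_{nn}}\Big)^2\le q+q(1+\log N)\,T.$$

The last step is the Cauchy–Schwarz inequality with weights $n+1$. Using $\det(I_q+X)\le(1+\operatorname{tr}X/q)^q$, we conclude that

$$N\le T\,(\lambda+q)\,\big(2+(1+\log N)T\big)^q.$$

Take $\lambda=(N/\log^qN)^{1/(q+2)}$. For large $N$ the last inequality forces $T\ge c\lambda$, that is, $\nu\ge c\lambda^2$. Then (6) is $O(1/\lambda)$. ∎

## 8 Order Estimation Problem

We return to a single input. Let $G_m$ project onto the orthogonal complement of the first $m$ columns of $U$. The error bounds and order criterion of [3] start from the unmodeled part of the output error,

$$gg_m=\frac1N\|G_mUh\|^2.$$

For unknown variance, [3] proposes $N^{-1}\|G_MY\|^2$, where $M$ is the largest order considered. Its mean is $\sigma^2\operatorname{tr}G_M/N+gg_M$, so it counts the dynamics missed by the largest model as noise. With the estimate of Theorem 1, we can use instead

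$$\widehat{gg}_m=\frac1N\big(\|G_mY\|^2-\hat\sigma_\lambda^2\operatorname{tr}G_m\big).$$

**Corollary** *For Gaussian noise, any input satisfying (2), and $\|h\|_{H_\infty}\le K$,*

$$\Big(E\max_{0\le m\le N}(\widehat{gg}_m-gg_m)^2\Big)^{1/2}\le C\,(PK^2+\sigma^2)\,N^{-1/3},$$

*with $C$ absolute. For the inputs of Theorem 2(a) and any $m\le N/2$, no estimate of $gg_m$ has a smaller worst-case order over the class in (3).*

*Proof.* The projections $G_m$ are nested. In an orthonormal basis adapted to them, the quantities

$$\|G_mY\|^2-\sigma^2\operatorname{tr}G_m-N\,gg_m$$

are partial sums of independent zero-mean variables. Their total variance is $2N\sigma^4+4\sigma^2\|Uh\|^2\le N(2\sigma^4+4\sigma^2PK^2)$. By Doob's inequality, their largest modulus divided by $N$ has root-mean-square value at most $C(PK^2+\sigma^2)N^{-1/2}$. Adding the error of Theorem 1, with $\mu=\sqrt3\,\sigma^2$, proves the bound.

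Conversely, $\operatorname{tr}G_m\ge N/2$ when $m\le N/2$. An estimate of $gg_m$ with root-mean-square error $\epsilon$ therefore yields an estimate of $\sigma^2$ with error at most $2\epsilon+O(N^{-1/2})$. Theorem 2 applies. ∎

## 9 Conclusion

One record, started from rest, separates white noise from dynamics of bounded gain and arbitrary length. The rate is $N^{-1/3}$ for the worst bounded input and $\sqrt{\log N/N}$ for I.I.D inputs. The unmodeled part of the output error can therefore be estimated at all orders at once without knowing the noise variance. The start of the record is essential: discarding a fixed fraction of it can make consistent estimation over the $l_2$ ball impossible. We have not treated colored noise, and we do not know whether the logarithm in Theorem 5 is needed for $q\ge2$.
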